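\documentclass[a4paper]{article}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{On the uniqueness of personal equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study K\H{o}szegi--Rabin investors with a differentiable, strictly concave utility that is bounded from above, a differentiable, concave gain-loss function of bounded slope, and arbitrary equivalent beliefs. In an arbitrage-free discrete-time market, every such investor has a unique personal equilibrium if and only if the market is essentially complete. Every such investor has a unique \emph{preferred} personal equilibrium if and only if the market is essentially complete or its gains form a one-dimensional space. In nondegenerate Brownian markets with a credit line, both properties are equivalent to completeness. We deduce a negative answer to a question of Carassus and R\'asonyi.
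\end{abstract}

\section{Introduction}

The idea that people judge outcomes against a reference point goes back to \cite{markowitz} and \cite{kt}. The disappointment models of \cite{bell,loomes} tie this point to the agent's expectations, and in \cite{kr2006,kr2007} it is the whole distribution of the anticipated outcome. A plan is then a \emph{personal equilibrium} if it is optimal for an agent who expects to follow it. Several plans may have this property, so the theory selects a best one among them, a \emph{preferred personal equilibrium}.

Portfolio choice in this model has been solved for one period and one risky asset in \cite{gm1}, and for complete markets in \cite{gm2}. Both papers use a gain-loss function with a kink at zero, and both find multiple equilibria. For smooth gain-loss functions, Carassus and R\'asonyi \cite{cr} proved that preferred personal equilibria exist in a class of multistep incomplete markets. They left open whether these are unique (Remark 2.15 of \cite{cr}). At stake is whether the theory predicts a portfolio or only a set of portfolios.

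We settle this question for every arbitrage-free market in finite discrete time. Our investors have differentiable, strictly concave utilities that are bounded from above, and differentiable, concave gain-loss functions of bounded slope. Their beliefs may be any probability with the given null sets. We prove the following.
\begin{itemize}
\item All investors have a unique personal equilibrium exactly when the market is essentially complete. This means complete after discarding the information that no gain depends on and the event where prices never move.
\item All investors have a unique preferred personal equilibrium exactly when the market is essentially complete or all gains are multiples of a single one.
\end{itemize}
The first statement parallels the second fundamental theorem of asset pricing \cite{hp}. The second shows that the two kinds of markets treated in \cite{gm1,gm2} are the only ones where the selection rule always succeeds. In Brownian markets with full-rank volatility and a credit line, both uniqueness properties are equivalent to completeness. We also determine which gain-loss functions of our class give a unique personal equilibrium in all these markets.

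Uniqueness comes from a maximum principle, modelled on the classical argument for gross substitutes \cite[Proposition 17.F.3]{mwg}. That argument is known to fail in economies with production \cite{kehoe}, and incompleteness plays a similar role here. Most of our work goes into the converse. We show that every incomplete market approximately contains a finite incomplete one. There we build an investor with two stable equilibria, and reverse their ranking by a change of preferences that leaves the set of equilibria untouched. As in \cite{cr}, equilibria are obtained from Schauder's theorem, which we apply to marginal utilities instead of strategies.

The model and the theorems are in Section \ref{sec2} and the proofs in Section \ref{sec3}. Section \ref{sec4} contains three lemmas and the known facts that we use.

\section{Model assumptions and results}\label{sec2}

We fix a probability space $(\Omega,\F,\mathbb{P})$ with a filtration such that $\F=\F_T$. All sigma-algebras are complete, and random variables that agree almost surely are identified. The interest rate is zero. So is the initial capital, since any other value can be absorbed into the utility function.

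\subsection{Hypotheses on the financial market model}

A market enters the problem only through its set $K$ of terminal gains. Our main setting is the following.

\begin{assumption}\label{disc}
The price process $(S_t)_{t=0,\ldots,T}$ is adapted and $\R^d$-valued, and $K$ is the linear space of all sums $\sum_{t=1}^T\phi_t\cdot\Delta S_t$ with $\F_{t-1}$-measurable $\phi_t$. There is no arbitrage: the only nonnegative element of $K$ is $0$.
\end{assumption}

Let $\mathcal{G}$ be the sigma-algebra generated by $K$, and let $\Omega_*:=\{\Delta S_t\neq0\text{ for some }t\}$. All gains vanish outside $\Omega_*$.

\begin{definition}
The market is \emph{essentially complete} if every bounded $\mathcal{G}$-measurable random variable coincides on $\Omega_*$ with the sum of a constant and an element of $K$.
\end{definition}

If $S_0$ is constant, $S$ generates the filtration and $\Omega_*=\Omega$, this is ordinary completeness. We also treat the standard continuous-time model.

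\begin{assumption}\label{brown}
The filtration is generated by an $m$-dimensional Brownian motion $W$ on $[0,T]$. Prices satisfy $dS_t=b_t\,dt+\sigma_t\,dW_t$, where $\sigma_t$ is a predictable $d\times m$ matrix of rank $d\geq1$, and admit an equivalent local martingale measure. A credit line $a>0$ is given. The set $K$ consists of all $X$ with $-a\leq X\leq\int_0^T\phi\,dS$ for some $S$-integrable $\phi$ such that $\int_0^\cdot\phi\,dS\geq-a$.
\end{assumption}

This market is complete if and only if $d=m$. To treat both settings at once, we put $a:=\infty$ under Assumption \ref{disc} and $\Omega_*:=\Omega$ under Assumption \ref{brown}.

\subsection{Hypotheses on the investor's preferences}

An \emph{investor} is a triple $(P,U,\nu)$ of beliefs, utility function and gain-loss function with the following properties.

\begin{assumption}\label{pref}
\begin{enumerate}
\item $P$ is a probability equivalent to $\mathbb{P}$.
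\item $U:\R\to\R$ is continuously differentiable, increasing, strictly concave and bounded from above.
\item $\nu:\R\to\R$ is continuously differentiable and concave, $\nu(0)=0$, and $\nu'$ is positive and bounded.
\end{enumerate}
\end{assumption}

We call $\nu$ \emph{regular} if, in addition, it is smooth, $\nu''$ is bounded, $\nu'=\nu'(0)$ on $(-\infty,0]$ and $\nu'<\nu'(0)$ on $(0,\infty)$. An investor is regular if $\nu$ is regular and $U$ is smooth with $U''<0$. A regular investor meets all the requirements that \cite{cr} places on preferences, except that $\nu$ may be unbounded from above.

\subsection{Personal equilibrium}

We write $\E$ for expectation under $P$. A hat marks an independent copy, defined on the product space. Let $K_U:=\{X\in K:\E U(X)>-\infty\}$. The satisfaction from receiving $Y\in K_U$ after expecting $X\in K_U$ is
$$
\mathcal{U}(Y,X):=\E\bigl[U(Y)+\nu\bigl(U(Y)-U(\hat X)\bigr)\bigr].
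$$

\begin{definition}
A gain $X\in K_U$ is a \emph{personal equilibrium} if $\mathcal{U}(X,X)\geq\mathcal{U}(Y,X)$ for all $Y\in K_U$. It is a \emph{preferred personal equilibrium} if it also maximizes $\mathcal{U}(X,X)$ among personal equilibria.
\end{definition}

Uniqueness thus refers to terminal wealth, and redundant assets play no role. In both settings every investor has a preferred personal equilibrium, see Lemma \ref{best}. Here is the main result.

\begin{theorem}\label{main}
Let Assumption \ref{disc} hold.
\begin{enumerate}
\item Every investor has exactly one personal equilibrium if and only if the market is essentially complete.
\item Every investor has exactly one preferred personal equilibrium if and only if the market is essentially complete or $\dim K=1$.
\end{enumerate}
Whenever one of these uniqueness properties fails, it fails for a regular investor.
\end{theorem}

\begin{corollary}\label{answer}
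There are a two-step market and preferences that satisfy all the hypotheses of Theorem 2.14 of \cite{cr}, including the upper bound on $\nu$, and have at least two preferred personal equilibria.
\end{corollary}

\begin{theorem}\label{mainb}
Let Assumption \ref{brown} hold. If $d=m$, every investor has exactly one personal equilibrium. If $d<m$, some regular investor has at least two preferred personal equilibria.
\end{theorem}

One may also fix the gain-loss function and let the market vary.

\begin{theorem}\label{mainnu}
Let $\nu$ be as in Assumption \ref{pref}. If $\nu'(v)+\nu'(-v)$ does not depend on $v$, then every investor $(P,U,\nu)$ has exactly one personal equilibrium in every market satisfying Assumption \ref{disc} or \ref{brown}. Otherwise some investor $(P,U,\nu)$ with exponential $U$ has at least three personal equilibria in a one-step trinomial market.
\end{theorem}

Every regular $\nu$, and every $\nu$ allowed in \cite{cr}, falls under the second alternative.

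\begin{remark}
The investors with several equilibria have beliefs chosen to suit the market, and we do not classify markets for one fixed $P$. A tie between preferred equilibria occurs at a particular value of a preference parameter, and we do not claim that ties are generic. Kinked gain-loss functions are outside the scope of the theorems, but see Remark \ref{kink}.
\end{remark}

\section{Proofs}\label{sec3}

\subsection{Best responses}

Let Assumption \ref{disc} or \ref{brown} hold and fix an investor. Put
$$
c:=\sup(1+\nu'),\qquad g:=(1+\nu')/c,\qquad \underline g:=\inf g\geq 1/c,\qquad \mu(v):=\int_0^vg(s)\,ds.
$$
Then $\nu=\nu_c$, where
\begin{equation}\label{nuc}
\nu_c(v):=c\mu(v)-v.
\end{equation}
The function $g$ is uniformly continuous. Let $\cH$ be the set of nonincreasing functions $G:\R\to[\underline g,1]$ that admit the modulus of continuity of $g$. It is convex, and compact for locally uniform convergence. For $X\in K_U$ and $G\in\cH$ define
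$$
G_X(v):=\E g(v-U(X)),\qquad V_G(x):=\int_0^{U(x)}G(v)\,dv.
$$
Then $G_X\in\cH$, and $V_G$ is strictly concave, strictly increasing and bounded from above. By \eqref{nuc}, $\mathcal{U}(Y,X)-c\,\E V_{G_X}(Y)$ does not depend on $Y$. Hence \emph{the set of personal equilibria depends on $g$ but not on $c$}. Their values do depend on $c$: with $\xi=U(X)$,
\begin{equation}\label{J}
\mathcal{U}(X,X)=J_c(\xi):=\E\xi+c\,\E\mu(\xi-\hat\xi).
\end{equation}
The functional $J_c$ is $(1+2c)$-Lipschitz on $L^1(P)$.

We have $V_G\leq U^+-\underline g\,U^-$, $V_G(0)\geq-|U(0)|$ and $U(x)\leq U(0)+U'(0)x$. Therefore
\begin{equation}\label{apriori}
\E V_G(X)\geq V_G(0)-1\quad\Longrightarrow\quad\E|U(X)|+\E X^-\leq C,
\end{equation}
where $C$ depends only on $U$ and on a positive lower bound for $\underline g$.

\begin{lemma}\label{best}
For each $G\in\cH$, $\E V_G$ has a unique maximizer $X(G)$ in $K$, and $G\mapsto U(X(G))$ is continuous from $\cH$ to $L^1(P)$. The personal equilibria are the $X(G)$ for which $G$ is a fixed point of the continuous map $\mathcal{T}(G):=G_{X(G)}$. Their utilities form a nonempty compact subset of $L^1(P)$. In particular, a preferred personal equilibrium exists.
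\end{lemma}

\begin{proof}
Let $(X_N)$ be a maximizing sequence. It is bounded in probability. Under Assumption \ref{brown} this holds for all of $K$. Under Assumption \ref{disc}, Theorem \ref{known} gives a martingale measure $Q$ with bounded $dQ/dP$, and $\E_Q|X_N|=2\E_QX_N^-$ is eventually bounded by \eqref{apriori}.

We now use a standard argument, cf.\ \cite{ks}. If $(X_N)$ were not Cauchy in probability, there would be $\eta>0$ and arbitrarily large $N,N'$ with
$$
P\bigl[|X_N-X_{N'}|\geq\eta,\ |X_N|+|X_{N'}|\leq1/\eta\bigr]\geq\eta.
$$
By strict concavity the midpoints would then exceed the supremum. So $X_N$ converges in probability to some $X(G)\in K$. This limit is optimal by Fatou's lemma, and is the only maximizer by strict concavity. Scheff\'e's lemma gives $V_G(X_N)\to V_G(X(G))$ in $L^1$. As $G\geq\underline g$, also $U(X_N)\to U(X(G))$ in $L^1$.

Next let $G_N\to G$. For $v\leq-M$ we have $G(v)-G_N(v)\leq G(-\infty)-G_N(-M)$, so $\limsup_N\sup_{v\leq0}(G-G_N)(v)\leq0$. Since $U$ is bounded from above, it follows that $V_{G_N}\leq V_G+\eta_N(1+|U|)$ with $\eta_N\to0$. By \eqref{apriori}, optimality and dominated convergence,
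$$
\E V_G(X(G_N))\geq\E V_{G_N}(X(G_N))-o(1)\geq\E V_{G_N}(X(G))-o(1)\to\E V_G(X(G)).
$$
Thus $X(G_N)$ is a maximizing sequence for $V_G$, which proves continuity. Hence $\mathcal{T}$ is continuous too. By definition, $X$ is a personal equilibrium if and only if $X=X(G_X)$. The fixed points of $\mathcal{T}$ form a compact set, which is nonempty by Theorem \ref{schauder}. The last claim follows from \eqref{J}.
\end{proof}

\begin{lemma}\label{foc}
Let $X$ be a personal equilibrium and $Y\in K_U$, $Y\neq X$. With $\xi=U(X)$ and $\zeta=U(Y)$, we have $\E[G_X(\xi)(\zeta-\xi)]<0$.
\end{lemma}

\begin{proof}
For $0<s<1$ we have $U(X+s(Y-X))\geq\xi+s(\zeta-\xi)$. Optimality of $X$ gives $\E\int_\xi^{\xi+s(\zeta-\xi)}G_X(v)\,dv\leq0$. Dividing by $s$ and letting $s\to0$ yields the weak inequality. Apply it to $(X+Y)/2$, whose utility is at least $(\xi+\zeta)/2$, strictly so on $\{X\neq Y\}$.
\end{proof}

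\subsection{Cases of uniqueness}

\begin{proposition}\label{complete}
The personal equilibrium is unique under Assumption \ref{disc} if the market is essentially complete, and under Assumption \ref{brown} if $d=m$.
\end{proposition}

\begin{proof}
We may assume $K\neq\{0\}$. We first show that there is a random variable $Z>0$ such that each personal equilibrium $X$ is bounded from below and satisfies, for some constant $y_X>0$,
\begin{equation}\label{mult}
U'(X)G_X(U(X))\leq y_XZ\ \text{ on }\Omega_*,\quad\text{with equality where }X>-a.
\end{equation}

In discrete time, $\Omega_*$ is a finite union of atoms of $\mathcal{G}$. Otherwise it contains disjoint non-null sets $A_1,A_2,\ldots\in\mathcal{G}$. Then $1_{A_j}-\alpha_j1_{\Omega_*}\in K$ for some constants $\alpha_j$, which are positive by absence of arbitrage. Dividing by $\alpha_j$ and using that $K$ is closed, we get $-1_{\Omega_*}\in K$, which is impossible. So $K$ is a hyperplane in the finite-dimensional space of $\mathcal{G}$-measurable functions on $\Omega_*$. It is the kernel of $\E_Q$ for an equivalent martingale measure $Q$, and \eqref{mult} is Lagrange's rule with $Z=\E[dQ/dP\,|\,\mathcal{G}]$.

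In the Brownian case $K=\{X\geq-a:\E_QX\leq0\}$. Let $Z=dQ/dP$ and $V=V_{G_X}$, and let $X_y$ maximize $V(x)-yZx$ over $x\geq-a$. Since $yZ(X_y+a)\leq\sup V-V(-a)$, the function $y\mapsto\E_Q[X_y+a]$ is finite and continuous on $(0,\infty)$, and it runs from $\infty$ to $0$. When it equals $a$, $X_y$ is optimal, so $X_y=X$. This gives \eqref{mult}.

Now let $X\neq Y$ be personal equilibria with $y_X\geq y_Y$, and put $\xi=U(X)$, $\zeta=U(Y)$. Lemma \ref{foc} excludes $X\leq Y$, so $\beta:=\operatorname{ess\,sup}(\xi-\zeta)\in(0,\infty)$. For $0<\eta<\beta/2$ the event $A_\eta:=\{\xi-\zeta>\beta-\eta\}$ is non-null and lies in $\Omega_*\cap\{X>-a\}$. On it $\xi-\hat\xi\geq\zeta-\hat\zeta-\eta$, so
$$
G_X(\xi)\leq G_Y(\zeta-\eta)\leq(1+o(1))\,G_Y(\zeta),
$$
uniformly as $\eta\to0$. On $A_\eta$ we also have $U(Y)<\sup U-\beta/2$. Hence $Y$ stays in a fixed compact interval there, and $X-Y$ exceeds a fixed positive number. By strict concavity, $U'(X)\leq\gamma U'(Y)$ on $A_\eta$ for some $\gamma<1$ independent of $\eta$. Now \eqref{mult} gives $y_X\leq\gamma y_Y$, a contradiction.
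\end{proof}

The next result says that, with a single risky gain, the smallest equilibrium position is the best one.

\begin{proposition}\label{dimone}
Let Assumption \ref{disc} hold with $\dim K=1$. Two distinct personal equilibria can be labelled so that $X=sY$ with $0\leq s<1$, and then $\mathcal{U}(X,X)>\mathcal{U}(Y,Y)$.
\end{proposition}

\begin{proof}
Normalize $U(0)=0$, and put $\xi=U(X)$, $\zeta=U(Y)$. If $X\neq0$, Lemma \ref{foc} gives $0<\E[G_X(\xi)\xi]\leq G_X(0)\E\xi$. Likewise $\E\zeta>0$ if $Y\neq0$. By concavity of $U$, the origin cannot lie strictly between $X$ and $Y$. This proves the first claim.

Let $D(y):=U(y)-U(sy)$. This function has the sign of $y$. It is strictly increasing on $(-\infty,0]$, where $U'(y)\geq U'(sy)$. By concavity of $\nu$,
$$
\mathcal{U}(Y,Y)-\mathcal{U}(X,X)\leq\E D(Y)+\E\bigl[\nu'(\xi-\hat\xi)\bigl(D(Y)-D(\hat Y)\bigr)\bigr]=\E[H(\xi)D(Y)],
$$
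where $H(v):=c\,G_X(v)-\E\nu'(\xi-v)$. Both $H$ and $H/G_X$ are continuous and nonincreasing, and $\E H(\xi)=1$.

Suppose that $H(0)>0$. Since $\xi D(Y)\geq0$, Lemma \ref{foc} gives
$$
\E[H(\xi)D(Y)]\leq\frac{H(0)}{G_X(0)}\,\E[G_X(\xi)D(Y)]<0.
$$
Suppose that $H(0)\leq0$. Then the nonincreasing function $y\mapsto H(U(sy))$, which is positive somewhere, has a zero $y_0\leq0$. As $D(y)-D(y_0)$ has the sign of $y-y_0$, we get $H(\xi)(D(Y)-D(y_0))\leq0$. This is strict on the non-null event $\{H(\xi)>0\}$. Hence $\E[H(\xi)D(Y)]<D(y_0)\leq0$.
\end{proof}

\subsection{Finite markets}

A \emph{finite market} is a linear subspace $L\subset\R^n$ with two properties. First, it is orthogonal to some strictly positive probability vector $q$, called a \emph{pricing vector}. Second, the $n$ coordinate functionals are nonzero and pairwise distinct on $L$. It is \emph{incomplete} if $1\leq\dim L\leq n-2$.

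A \emph{basis} is a set $I\subset\{1,\ldots,n\}$ such that restriction to $I$ is a bijection from $L$ to $\R^I$. For $l\in I$, let $e^l\in L$ be the vector equal to $1$ at $l$ and to $0$ on $I\setminus\{l\}$.

The mechanism behind multiplicity is easiest to see for a trade that pays off in two states. If marginal utility is much higher in the poorer state, then buying more narrows the utility gap between the two. This raises the marginal gain-loss utility in the richer state, which justifies buying more.

We first use a piecewise linear utility $\bar U$. Given $\bar U$, $g$ and a probability vector $p$, let $\mathcal{R}(G)$, for $G\in\cH$, be the set of maximizers over $w\in L$ of $\sum_ip_i\int_0^{\bar U(w_i)}G$. Put $G_w:=\sum_jp_j\,g(\cdot-\bar U(w_j))$, and write $J_c[w]$ for \eqref{J} evaluated at $(\bar U(w_i))_i$ under $p$.

\begin{proposition}\label{finite}
Let $L$ be an incomplete finite market and $a\in(0,\infty]$. There exist
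\begin{itemize}
\item a strictly positive probability vector $p$ and distinct points $w^-,w^0,w^+\in L$,
\item a nonconstant, nondecreasing, concave $\bar U$ that is bounded from above and has finitely many linear pieces,
\item a function $g$ with $\sup g=1$ and numbers $c_0\leq c_1$ such that $\nu_c$ is a regular gain-loss function for all $c\in[c_0,c_1]$,
\end{itemize}
with the following properties.
\begin{enumerate}
\item $\emptyset\neq\mathcal{R}(G)\subset(-a,a)^n$ for all $G\in\cH$.
\item If $w\in\mathcal{R}(G_w)$ then $w\in\{w^-,w^0,w^+\}$.
\item $\mathcal{R}(G)=\{w^\pm\}$ for all $G$ in a neighbourhood of $G_{w^\pm}$ in $\cH$.
\item If $\dim L\geq2$, the triple $J_c[w^-],J_c[w^0],J_c[w^+]$ is strictly increasing for one of $c=c_0,c_1$ and strictly decreasing for the other.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $q,x,k,I,I_0,j(\cdot)$ and the numbering of the states from Lemma \ref{config}. Rescale $x$ so that $x\in(-a,a)^n$. We choose further parameters $r,\psi,c_0,c_1,\theta,\epsilon$, in this order.

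\smallskip\noindent\textbf{Utility levels}\smallskip

For $r\geq3$ define
$$
u_i:=r^{-2i},\qquad v_1:=0,\qquad v_{i+1}:=v_i+r^{-2i-1}(x_{i+1}-x_i),\qquad h_i:=u_ik_i,
$$
and $v_{ij}:=v_i-v_j$ for $j<i$. Let $p^0$ be the probability vector proportional to $(q_i/u_i)_i$. Then $p^0_n\to1$ as $r\to\infty$. We fix $r$ so large that the following three conditions hold.

First, $v_{j+1}-v_j>v_n-v_{j+1}$ for all $j<n$. Then $v_{ij}>v_{i'j'}$ whenever $j<j'$, and all the $v_{ij}$ are distinct. Second,
\begin{equation}\label{lambda}
\lambda_i:=h_{j(i)}/h_i>1,\qquad i\in I_0.
\end{equation}
Third, if $\dim L\geq2$, the numbers
\begin{equation}\label{sums}
\sum_{j\leq l}q_jk_j\sum_{i>j}p^0_i,\qquad 1\leq l<n,
\end{equation}
take both signs. This is possible because they converge to the partial sums in Lemma \ref{config}.

\smallskip\noindent\textbf{The gain-loss function and the beliefs}\smallskip

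Let $\Psi$ be the open convex set of positive arrays $(\psi_{ij})_{j<i}$ whose entries are strictly ordered in the same way as the $v_{ij}$. Put
$$
A(p,\psi):=\sum_{j<i}p_ip_j\psi_{ij}h_j,\qquad B(p,\psi):=\sum_{j<i}p_ip_j\psi_{ij}h_i.
$$
If $\dim L=1$, take any $\psi\in\Psi$ and $c_0=c_1=2$.

Suppose that $\dim L\geq2$. The arrays $(1_{\{j\leq l\}})_{j<i}$ lie in the closure of $\Psi$, and at these arrays $A(p^0,\cdot)$ is a positive multiple of \eqref{sums}. So $A(p^0,\cdot)$ vanishes somewhere in $\Psi$. Moreover, the linear map $(A,B)(p^0,\cdot)$ is onto $\R^2$. Otherwise $\alpha h_j+\beta h_i=0$ for all $j<i$, with $(\alpha,\beta)\neq(0,0)$. But $h$ has two nonzero entries of the same sign, forcing $\alpha\beta<0$, and two of opposite signs, forcing $\alpha\beta>0$. The image of $\Psi$ is therefore open and meets $\{A=0\}$, so it contains a point with $0<A/B<1$. We fix $\psi\in\Psi$ and $1<c_0<c_1$ such that
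\begin{equation}\label{ratio}
1-\frac1{c_0}<\frac{A(p,\psi)}{B(p,\psi)}<1-\frac1{c_1}
\end{equation}
holds for $p=p^0$.

For small $\theta>0$ choose a smooth, nonincreasing, eventually constant $g$ such that
\begin{itemize}
\item $g=1$ on $(-\infty,0]$, $g<1$ on $(0,\infty)$ and $\underline g\geq1-2\theta\max\psi_{ij}$;
\item $g(v_{ij})=1-\theta\psi_{ij}$ for all $j<i$;
\item $g'(v_{ij})<0$ if $i\in I_0$ and $j=j(i)$, while $g$ is constant near every other $v_{ij}$.
\end{itemize}
Set $\gamma_i(p):=\sum_jp_jg(v_i-v_j)=1-\theta\sum_{j<i}p_j\psi_{ij}$. Apply Brouwer's theorem to the map that sends $p$ to the probability vector proportional to $(q_i/(u_i\gamma_i(p)))_i$. We obtain a strictly positive $p$ and $y>0$ such that, with $\gamma_i:=\gamma_i(p)$,
\begin{equation}\label{belief}
p_iu_i\gamma_i=yq_i,\qquad 1\leq i\leq n.
\end{equation}
As $\theta\to0$ we have $p\to p^0$ and $\underline g\to1$. Fix $\theta$ so small that $c_0\underline g>1$, that \eqref{ratio} holds for $p$ if $\dim L\geq2$, and that
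\begin{equation}\label{small}
\Bigl|\sum_ie^l_iq_i(\beta_i-1)\Bigr|<\frac{q_l\beta_l}2\qquad\text{for all }l\in I\text{ and }\beta\in[\underline g,1/\underline g]^n.
\end{equation}
Then $\nu_c$ is a regular gain-loss function for every $c\geq c_0$.

\smallskip\noindent\textbf{The utility function}\smallskip

Let $\mathcal{C}:=\{z\in L:|z_l|\leq|k_l|\text{ for all }l\in I\}$. In the coordinates $(z_l)_{l\in I}$ this is a box. Put $b_i:=|k_i|$ for $i\in I$, and fix $b_i>\max_{z\in\mathcal{C}}|z_i|$ for $i\notin I$. For small $\epsilon>0$ define
$$
\bar U(x_i+s):=v_i+u_is\qquad\text{for }|s|\leq\epsilon b_i.
$$
Let $\bar U$ be continuous, affine between these $n$ intervals, of slope $1/r$ to the left of the first and constant to the right of the last. As $\epsilon\to0$, the slope between intervals $i$ and $i+1$ tends to $r^{-2i-1}$. So for small $\epsilon$ the function $\bar U$ is concave, with slope at least $2u_i$ to the left of the $i$th interval and at most $u_i/2$ to the right of it. We also require $x+\epsilon\mathcal{C}\subset(-a,a)^n$, and we put
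$$
w^0:=x,\qquad w^\pm:=x\pm\epsilon k.
$$
The number $\epsilon$ will be decreased twice more.

\smallskip\noindent\textbf{Location of the best responses}\smallskip

Fix $G\in\cH$ and write $w=x+\epsilon z$. Let $\Phi(z)$ be the objective defining $\mathcal{R}(G)$, divided by $\epsilon y$. It is concave. Put
$$
\beta_i:=G(\bar U(w_i))/\gamma_i\in[\underline g,1/\underline g],\qquad F_l:=\sum_ie^l_iq_i(\beta_i-1).
$$
On a box slightly larger than $\mathcal{C}$ we have $\bar U'(w_i)=u_i$ for all $i\notin I$. By \eqref{belief} and $q\cdot e^l=0$, the one-sided partial derivatives there are
\begin{equation}\label{partial}
\frac{\partial\Phi}{\partial z_l}=F_l+q_l\beta_l\Bigl(\frac{\bar U'(w_l)}{u_l}-1\Bigr),\qquad l\in I.
\end{equation}
By \eqref{small}, this is negative if $z_l>|k_l|$ and positive if $z_l<-|k_l|$. So every point just outside $\mathcal{C}$ is strictly worse than its coordinatewise projection onto $\mathcal{C}$. By concavity, every point outside $\mathcal{C}$ is strictly worse than a maximizer over $\mathcal{C}$. This proves property 1.

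\smallskip\noindent\textbf{The equilibria}\smallskip

We parametrize $\mathcal{C}$ by $t_i:=z_i/k_i\in[-1,1]$, $i\in I_0$. By \eqref{partial}, the restriction of $\Phi$ to $\mathcal{C}$ satisfies $\partial\Phi/\partial t_i=k_iF_i$. Let $z\in\mathcal{C}$ and take $G=G_w$. At this point $z$,
$$
\gamma_i\beta_i=\sum_jp_j\,g\bigl(v_i-v_j+\epsilon(u_iz_i-u_jz_j)\bigr).
$$
For small $\epsilon$, uniformly on $\mathcal{C}$, the choice of $g$ gives $\beta_i=1$ for $i\notin I_0$. For $i\in I_0$ it shows that $F_i=q_i(\beta_i-1)$ has the sign of $u_{j(i)}z_{j(i)}-u_iz_i$. By Lemma \ref{config}, $z_{j(i)}=k_{j(i)}t_{\bar\imath}$. Hence
\begin{equation}\label{sign}
\sgn(k_iF_i)=\sgn(\lambda_it_{\bar\imath}-t_i),\qquad i\in I_0.
\end{equation}

If $w\in\mathcal{R}(G_w)$, a positive sign forces $t_i=1$ and a negative sign forces $t_i=-1$. So $t_i$ is the projection of $\lambda_it_{\bar\imath}$ onto $[-1,1]$. Suppose that $t_{\bar\imath}>0$. Then \eqref{lambda} gives $t_i\geq t_{\bar\imath}$, with equality only if both are $1$. Exchanging $i$ and $\bar\imath$ shows that both are $1$. The negative case is symmetric, so $z\in\{-k,0,k\}$. This is property 2.

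At $z=\pm k$ with $G=G_{w^\pm}$, \eqref{sign} gives $\pm k_iF_i>0$ for all $i\in I_0$. These strict inequalities persist at $z=\pm k$ for all nearby $G$. By concavity, the vertex $\pm k$ is then the only maximizer over $\mathcal{C}$. This is property 3.

\smallskip\noindent\textbf{Their ranking}\smallskip

For $|s|\leq\epsilon$ we have $J_c[x+sk]=f_c(s)$, where
$$
f_c(s):=\sum_ip_i(v_i+sh_i)+c\sum_{i,j}p_ip_j\,\mu\bigl(v_i-v_j+s(h_i-h_j)\bigr)
$$
is smooth and does not depend on $\epsilon$. By \eqref{belief}, $\sum_ip_ih_i\gamma_i=y\,q\cdot k=0$, that is, $\sum_ip_ih_i=\theta B$. Therefore, if $\dim L\geq2$,
$$
f_c'(0)=\theta B-c\,\theta(B-A)=c\,\theta B\Bigl(\frac AB-1+\frac1c\Bigr).
$$
By \eqref{ratio}, this has opposite signs at $c_0$ and $c_1$. Property 4 follows for small $\epsilon$.
\end{proof}

\subsection{From finite to general markets}

\begin{definition}\label{contains}
The market $K$ \emph{contains} the finite market $L\subset\R^n$ if there are probabilities $Q_N\sim\mathbb{P}$ and $\{1,\ldots,n\}$-valued random variables $\iota_N$, with $\inf_{N,i}Q_N[\iota_N=i]>0$, such that the following hold.
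\begin{itemize}
\item[(a)] For each $w\in L\cap(-a,a)^n$ there are $X_N\in K$ with $\E_{Q_N}|X_N-w_{\iota_N}|\to0$.
\item[(b)] If $X_N\in K$ and $\sup_N\E_{Q_N}X_N^-<\infty$, then the vectors $(\E_{Q_N}[X_N\,|\,\iota_N=i])_i$ are bounded, and each of their limit points is dominated coordinatewise by an element of $L$.
\end{itemize}
\end{definition}

\begin{proposition}\label{transfer}
Let Assumption \ref{disc} or \ref{brown} hold, and let $K$ contain an incomplete finite market $L$. Then some regular investor has at least two personal equilibria. If $\dim L\geq2$, some regular investor has at least two preferred personal equilibria.
\end{proposition}

\begin{proof}
Take the objects given by Proposition \ref{finite}, and put $P_N:=\sum_ip_i\,Q_N[\,\cdot\,|\,\iota_N=i]$. The densities $dP_N/dQ_N$ are bounded above and away from zero, uniformly in $N$.

\smallskip\noindent\textbf{Smoothing the utility}\smallskip

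For $0<\delta\leq1$, let $U^\delta$ be the convolution of $\bar U$ with the centred Gaussian density of variance $\delta$. It is smooth, increasing and bounded from above, and $(U^\delta)''<0$. It has the Lipschitz constant of $\bar U$, and $U^\delta\to\bar U$ uniformly as $\delta\to0$.

Let $w^\delta(G)$ be the best response of Lemma \ref{best} in the one-step market $L$, for beliefs $p$ and utility $U^\delta$. Comparison with $0$ bounds these vectors from below, uniformly in $\delta$ and $G$. As $L\perp q$, they are bounded. By uniform convergence,
\begin{equation}\label{lim1}
\text{if $\delta\to0$ and $G_\delta\to G$, all limit points of $w^\delta(G_\delta)$ lie in $\mathcal{R}(G)$.}
\end{equation}
By property 1 and compactness of $\cH$, for small $\delta$ we have $w^\delta(G)\in(-a,a)^n$ for all $G$.

\smallskip\noindent\textbf{Convergence of best responses}\smallskip

Fix such a $\delta$, and let $X_N(G)$ be the best response in $K$ for $P_N$ and $U^\delta$. We claim that
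\begin{equation}\label{lim2}
\sup_{G\in\cH}\E_{P_N}\bigl|X_N(G)-w^\delta(G)_{\iota_N}\bigr|\to0,\qquad N\to\infty.
\end{equation}
As $\cH$ is compact and $w^\delta$ is continuous, it suffices to consider a subsequence along which $G_N\to G$, and to show that $\E_{P_N}|X_N-w^\delta(G)_{\iota_N}|\to0$ along a further subsequence. Here $X_N:=X_N(G_N)$. We also write $V_N:=V_{G_N}$ and $V:=V_G$.

By \eqref{apriori} and (b), we may assume that the vectors $w^N:=(\E_{P_N}[X_N\,|\,\iota_N=i])_i$ converge to some $w$ that is dominated by some $w'\in L$. The $V_N$ are uniformly Lipschitz, so (a), optimality and Jensen's inequality give
\begin{align*}
\sum_ip_iV(w^\delta(G)_i)&\leq\liminf_N\E_{P_N}V_N(X_N)\leq\lim_N\sum_ip_iV_N(w^N_i)\\
&=\sum_ip_iV(w_i)\leq\sum_ip_iV(w'_i).
\end{align*}
Since $w^\delta(G)$ is the unique maximizer over $L$, equality holds throughout and $w=w'=w^\delta(G)$. In particular the gap in Jensen's inequality tends to zero. That is, $\E_{P_N}\rho_{N,\iota_N}(X_N)\to0$, where
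$$
\rho_{N,i}(s):=V_N(w^N_i)+V_N'(w^N_i)(s-w^N_i)-V_N(s).
$$
These functions are convex and nonnegative, and vanish at $w^N_i$. For $\eta>0$ their values at $w_i^N\pm\eta$ have positive limits, because $V$ is strictly concave. So there is $\kappa>0$ such that, for large $N$, $\rho_{N,i}(s)\geq\kappa|s-w^N_i|$ whenever $|s-w^N_i|\geq\eta$. Thus $\limsup_N\E_{P_N}|X_N-w^N_{\iota_N}|\leq\eta$, and \eqref{lim2} follows.

\smallskip\noindent\textbf{Persistence of the equilibria}\smallskip

For each small $\delta$ choose $N$ such that the supremum in \eqref{lim2} is at most $\delta$. Let $X^\delta(G)$ and $\mathcal{T}^\delta$ be the maps of Lemma \ref{best} for the regular investors $(P_N,U^\delta,\nu_c)$, $c\in[c_0,c_1]$. They do not depend on $c$. For $w\in L$ put $\xi^w:=\bar U(w_{\iota_N})$. The joint law of these variables under $P_N$ does not depend on $N$.

Suppose that $\delta\to0$ and $G_\delta\to G$ along a sequence. By \eqref{lim1} there are $w\in\mathcal{R}(G)$ and a subsequence along which
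\begin{equation}\label{lim3}
\E_{P_N}\bigl|U^\delta(X^\delta(G_\delta))-\xi^w\bigr|\to0,\qquad\text{and hence}\qquad\mathcal{T}^\delta(G_\delta)\to G_w.
\end{equation}

Let $\mathcal{B}^-,\mathcal{B}^0,\mathcal{B}^+$ be the closed balls of radius $\eta$ in $L^1(P_N)$ around $\xi^{w^-},\xi^{w^0},\xi^{w^+}$. We fix $\eta>0$, independently of $\delta$, so small that they are disjoint. If $\dim L\geq2$, we also require that the strict orderings of property 4 hold for arbitrary points of the three balls. This is possible because $J_c$ is Lipschitz.

If the $G_\delta$ in \eqref{lim3} are fixed points, then $G=G_w$, so $w\in\{w^-,w^0,w^+\}$ by property 2. By compactness of $\cH$ it follows that, for small $\delta$, the utility of every personal equilibrium lies in one of the three balls.

Let $\mathcal{N}^\pm$ be closed convex neighbourhoods of $G_{w^\pm}$ in $\cH$ on which property 3 holds. If $G_\delta\in\mathcal{N}^\pm$, then $w=w^\pm$ in \eqref{lim3}. So, for small $\delta$, $\mathcal{T}^\delta$ maps $\mathcal{N}^\pm$ into itself, and $U^\delta(X^\delta(G))\in\mathcal{B}^\pm$ for all $G\in\mathcal{N}^\pm$. Theorem \ref{schauder} now gives a personal equilibrium with utility in $\mathcal{B}^+$ and another with utility in $\mathcal{B}^-$. This proves the first claim.

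\smallskip\noindent\textbf{An exact tie}\smallskip

Let $\dim L\geq2$ and fix a small $\delta$. The utilities of the personal equilibria form a compact set $\mathcal{E}$ that does not depend on $c$. It is the disjoint union of the nonempty compact sets $\mathcal{E}^+:=\mathcal{E}\cap\mathcal{B}^+$ and $\mathcal{E}':=\mathcal{E}\cap(\mathcal{B}^0\cup\mathcal{B}^-)$. The function
$$
c\mapsto\max_{\mathcal{E}^+}J_c-\max_{\mathcal{E}'}J_c
$$
is continuous and has opposite signs at $c_0$ and $c_1$. At a zero, each of $\mathcal{E}^+$ and $\mathcal{E}'$ contains the utility of a preferred personal equilibrium.
\end{proof}

It remains to find the finite markets.

\begin{lemma}\label{embed}
Under Assumption \ref{disc}, a market that is not essentially complete contains an incomplete finite market $L$. If $\dim K\geq2$, one can take $\dim L\geq2$.
\end{lemma}

\begin{proof}
Let $K_t$ be the space of gains from trading up to time $t$. If $\dim K<\infty$, put $t:=T+1$. Otherwise let $t$ be the first time with $\dim K_t=\infty$. Let $R=(R^1,\ldots,R^\ell)$, $\ell\geq0$, be a basis of the vector space $K_{t-1}$. By Theorem \ref{known} there is an equivalent martingale measure $Q$ under which $R$ is integrable, and then $\E_QR=0$. By absence of arbitrage, $0$ is interior to the convex hull of the nonzero points in the support of $R$ if $\ell\geq1$. Finitely many of these points already have this property.

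\smallskip\noindent\textbf{The finite market}\smallskip

If $\dim K<\infty$, put $s:=0$. Then $\ell\geq1$, and the support of $R$ has at least $\ell+2$ nonzero points. Otherwise $K\oplus\R1_{\Omega_*}$, which has dimension $\ell+1$, would contain all functions of $R$ vanishing off $\Omega_*=\{R\neq0\}$, and the market would be essentially complete. Choose $s'\geq\ell+2$ distinct nonzero support points $\rho_1,\ldots,\rho_{s'}$ with $0$ interior to their convex hull.

If $\dim K=\infty$, put $s:=\ell+2$ and take $\Lambda,\phi,\pi$ from Lemma \ref{bet}. As $\dim K_t=\infty$, the event $\Lambda$ is not a finite union of atoms of $\F_{t-1}$. So it contains disjoint non-null sets $\Lambda_1,\ldots,\Lambda_s\in\F_{t-1}$. Choose $(\rho_j,\pi_j)\in\R^\ell\times(0,1)$ in the support of the law of $(R,\pi)$ on $\Lambda_j$. Then add nonzero support points $\rho_{s+1},\ldots,\rho_{s'}$ of $R$, each different from all the previous points, so that $0$ is interior to the convex hull of $\rho_1,\ldots,\rho_{s'}$. Here $s'=s$ is allowed.

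In both cases the states are the pairs $(j,\pm)$ for $j\leq s$ and the numbers $j$ for $s<j\leq s'$. Let $L$ consist of the vectors $w$ such that, for some $\lambda\in\R^\ell$,
\begin{equation}\label{defL}
\pi_jw_{(j,+)}+(1-\pi_j)w_{(j,-)}=\lambda\cdot\rho_j\quad(j\leq s),\qquad w_j=\lambda\cdot\rho_j\quad(j>s).
\end{equation}
There are $\alpha_j>0$ with $\sum\alpha_j=1$ and $\sum\alpha_j\rho_j=0$. Splitting $\alpha_j$ in the proportions $\pi_j,1-\pi_j$ for $j\leq s$ gives a pricing vector $q$. The coordinates are nonzero and pairwise distinct on $L$. Finally, $\dim L=\ell+s$ and there are $s+s'\geq\dim L+2$ states. So $L$ is an incomplete finite market of the required dimension.

\smallskip\noindent\textbf{The measures}\smallskip

Let $A_{j,N}:=\{|R-\rho_j|\leq1/N\}$ for $j>s$, and $A_{j,N}:=\Lambda_j\cap\{|R-\rho_j|+|\pi-\pi_j|\leq1/N\}$ for $j\leq s$. These events lie in $\F_{t-1}$, are non-null, and are disjoint for large $N$. Let $C_N$ be the complement of their union.

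Apply Lemma \ref{correct} to $R$, the trivial sigma-algebra and the densities $\sum_j\alpha_j1_{A_{j,N}}/Q[A_{j,N}]$. It gives bounded, positive, $\F_{t-1}$-measurable densities under which $R$ has mean zero. If $s>0$, multiply them by the densities $D_N$ of Lemma \ref{bet}. Let $Q_N$ be the resulting measures. Then
$$
Q_N[A_{j,N}]\to\alpha_j,\qquad\E_{Q_N}[(1+|R|)1_{C_N}]\to0.
$$
All price increments have conditional mean zero under $Q_N$. Before time $t$ this holds because every element of $K_{t-1}$ has mean zero, at time $t$ by Lemma \ref{bet}, and afterwards because $dQ_N/dQ$ is $\F_t$-measurable.

Let $\iota_N=j$ on $A_{j,N}$ for $j>s$. For $j\leq s$, let $\iota_N=(j,+)$ on $A_{j,N}\cap B_N$ and $\iota_N=(j,-)$ on $A_{j,N}\setminus B_N$, with $B_N$ from Lemma \ref{bet}. On $C_N$ let $\iota_N$ be any fixed state. Lemma \ref{bet} implies $|Q_N[B_N\,|\,\F_{t-1}]-\pi|\leq1/N$ on $\Lambda$, so the law of $\iota_N$ tends to $q$. We discard finitely many $N$.

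\smallskip\noindent\textbf{Conditions (a) and (b)}\smallskip

For $w$ and $\lambda$ as in \eqref{defL}, condition (a) holds with
$$
X_N:=\lambda\cdot R+\sum_{j\leq s}\bigl(w_{(j,+)}-w_{(j,-)}\bigr)1_{A_{j,N}}\,\phi\cdot\Delta S_t.
$$
Now let $X_N$ be as in (b). By Theorem \ref{known}, $\E_{Q_N}|X_N|=2\E_{Q_N}X_N^-$ is bounded, and $\E_{Q_N}[X_N\,|\,\F_{t-1}]=\lambda_N\cdot R$ for some $\lambda_N\in\R^\ell$. So the conditional means given $\iota_N$ are bounded, and so are the numbers
$$
\E_{Q_N}[X_N\,|\,A_{j,N}]=\lambda_N\cdot(\rho_j+o(1)).
$$
As the $\rho_j$ span $\R^\ell$, the $\lambda_N$ are bounded. Hence $\E_{Q_N}[X_N1_{C_N}]=\lambda_N\cdot\E_{Q_N}[R1_{C_N}]\to0$. Every limit point in (b) therefore satisfies \eqref{defL}, with $\lambda$ a limit point of $(\lambda_N)$.
\end{proof}

\subsection{Remaining proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Existence is in Lemma \ref{best}. The conditions are sufficient by Propositions \ref{complete} and \ref{dimone}. They are necessary, with regular investors as counterexamples, by Lemma \ref{embed} and Proposition \ref{transfer}. Note that a market with $K=\{0\}$ is essentially complete.
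\end{proof}

\begin{proof}[Proof of Corollary \ref{answer}]
Take the six-state market with $\Delta S_1\in\{-1,1,2\}$, $\Delta S_2\in\{-1,1\}$ and its natural filtration. Here $\dim K=4$, while essential completeness would require dimension $5$. Theorem \ref{main} gives a regular investor $(P,U,\nu)$ with two preferred personal equilibria.

As there are finitely many states, \eqref{apriori} gives $C'$ such that $|U(X)|\leq C'$ for all best responses $X$, for every gain-loss function with derivative in $(0,\nu'(0)]$. So the equilibria and their values depend only on the restriction of such a function to $[-2C',2C']$. Modify $\nu$ on $(2C',\infty)$ so that it stays regular and becomes bounded from above. The preferences then satisfy Assumptions 2.8 and 2.10 of \cite{cr}.

It remains to generate the market by independent noises. Let $\varepsilon_1:=(\Delta S_1,0,0)$. Let $\varepsilon_2\in\{-1,1\}^3$ be independent of $\varepsilon_1$ and have independent coordinates, the $j$th having the $P$-law of $\Delta S_2$ given the $j$th value of $\Delta S_1$. Let $\chi_1,\chi_2,\chi_3$ be a Lipschitz partition of unity on $\R$ with $\chi_j=1$ at that value, and let $\tau$ be truncation to $[-2,2]$. Put
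$$
f_1(e_1):=\tau(e_1^1),\qquad f_2(e_1,e_2):=\sum_{j=1}^3\chi_j(e_1^1)\,\tau(e_2^j).
$$
These functions are bounded and Lipschitz. We have $f_2(e_1,\varepsilon_2)=\pm1$ for every $e_1$ when $\varepsilon_2=\pm(1,1,1)$. After adding an independent uniform variable, Assumptions 2.1, 2.2 and 2.4 of \cite{cr} hold. The strategies and the laws of their gains are those of the six-state market.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainb}]
The case $d=m$ follows from Lemma \ref{best} and Proposition \ref{complete}. Let $d<m$ and let $Q$ be an equivalent local martingale measure. Then $dS=\sigma\,d\tilde W$ for a $Q$-Brownian motion $\tilde W$. Let $\sigma^1$ be the first row of $\sigma$ and let $f$ be a predictable unit vector in the kernel of $\sigma$. Then $B:=\int|\sigma^1|^{-1}dS^1$ and $B':=\int f\,d\tilde W$ are $Q$-Brownian motions, and $B'$ is orthogonal to $S$. Put
$$
\iota:=\bigl(\sgn B'_{T/2},\,\sgn(B_T-B_{T/2})\bigr),\qquad L:=\{w\in\R^4:w_{(j,+)}+w_{(j,-)}=0,\ j=\pm\}.
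$$
Then $L$ is an incomplete finite market of dimension $2$, and $\iota$ is uniformly distributed under $Q$. We check Definition \ref{contains} with $Q_N=Q$ and $\iota_N=\iota$.

For $w\in L$, $w_\iota$ is the terminal value of an integral with respect to $B$ on $[T/2,T]$ that is bounded by $\max_i|w_i|$. This gives (a). The martingale $M_t:=Q[\sgn B'_{T/2}=j\,|\,\F_t]$ is orthogonal to $S$. So $M(a+\int\phi\,dS)$ is a nonnegative local martingale for every admissible $\phi$. Hence $\E_Q[X\,|\,\sgn B'_{T/2}=j]\leq0$ for all $X\in K$. Together with $X\geq-a$, this gives (b). Proposition \ref{transfer} now applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainnu}]
Put $\Sigma(v):=g(v)+g(-v)$. Suppose first that $\Sigma$ is constant. We use a monotonicity argument in the style of \cite{rosen}. Let $\xi\neq\zeta$ be the utilities of two personal equilibria, and put $h:=\zeta-\xi$ and $D:=g(\xi-\hat\xi)-g(\zeta-\hat\zeta)$. Adding the two inequalities given by Lemma \ref{foc}, we get $\E[Dh]<0$. But $D$ changes sign when the two copies are exchanged. So $\E[Dh]=\frac12\E[D(h-\hat h)]\geq0$, because $g$ is nonincreasing. This is a contradiction.

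Otherwise there are $0<s_1<s_2$ with $\omega:=\sgn(\Sigma(s_2)-\Sigma(s_1))\neq0$. Let $R=\Delta S_1$ take each of the values $\omega M+1$, $\omega M$, $-\omega\alpha M$ with probability $1/3$, where $M>1$ and $\alpha>0$. The gain $sR$ is a personal equilibrium if and only if
$$
F_U(s):=\E\bigl[g\bigl(U(sR)-U(s\hat R)\bigr)U'(sR)R\bigr]=0.
$$
Consider first $U(x)=x$ in this formula. For $s>0$, as $M\to\infty$,
$$
9F_U(s)/M\to\omega\bigl[\Sigma(s)+2g(0)+2g(\omega\infty)-\alpha\bigl(g(0)+2g(-\omega\infty)\bigr)\bigr].
$$
Choose $\alpha>0$ so that the bracket equals $\Sigma(s)-(\Sigma(s_1)+\Sigma(s_2))/2$. Then $F_U(s_1)<0<F_U(s_2)$ for large $M$. These inequalities persist for $U(x)=(1-e^{-\gamma x})/\gamma$ with $\gamma>0$ small. For this utility $F_U(s)\to\mp\infty$ as $s\to\pm\infty$, so $F_U$ has at least three zeros.
\end{proof}

\begin{remark}\label{kink}
Let $\nu$ be the kinked, piecewise linear function of \cite{gm1,gm2}, and define $g(0)$ as the mean of $g(0-)$ and $g(0+)$. Then $\Sigma$ is constant. If $X$ has an atomless law, $G_X$ is continuous and Lemma \ref{foc} holds with the same proof. The first half of the preceding proof then shows that, in every market considered here, at most one personal equilibrium has an atomless law.
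\end{remark}

\section{Auxiliary results}\label{sec4}

Every nonzero element of a finite market $L$ has entries of both signs. Following \cite{rock}, we call a nonzero $k\in L$ \emph{elementary} if every element of $L$ supported in $\supp k$ is a multiple of $k$. The vectors $e^l$ associated with a basis are elementary.

Conversely, let $k$ be elementary and $i\in\supp k$. The coordinates outside $\supp k$ have common kernel $\R k$ in $L$, so $\dim L-1$ of them are linearly independent. Together with $i$ they form a basis $I$ with $I\cap\supp k=\{i\}$.

\begin{lemma}\label{config}
Let $L$ be an incomplete finite market. There are a pricing vector $q$, vectors $x,k\in L$, a basis $I$ and a numbering of the states such that $x_1<\cdots<x_n$ and the following hold.
\begin{enumerate}
\item $I_0:=I\cap\supp k$ has one or two elements. For $i\in I_0$, we let $\bar\imath$ be the other element, or $\bar\imath:=i$ if there is none.
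\item For each $i\in I_0$ there is $j(i)<i$ with $k_ik_{j(i)}>0$ such that $z_{j(i)}/k_{j(i)}=z_{\bar\imath}/k_{\bar\imath}$ for all $z\in L$ vanishing on $I\setminus I_0$.
\item If $\dim L\geq2$, the partial sums $\sum_{j\leq l}q_jk_j$, $1\leq l<n$, take both signs.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $k$ is elementary with at least three states in its support. Then 1 and 2 can be met for any $x\in L$ with distinct entries: take $j(i)<i$ with $k_ik_{j(i)}>0$ and a basis that meets $\supp k$ only in $i$. This settles the case $\dim L=1$, with $x=k$ spanning $L$. Let now $\dim L\geq2$ and fix a basis $I'$.

\smallskip\noindent\textbf{Two of the vectors $e^l$, $l\in I'$, have disjoint supports}\smallskip

Call them $e=e^i$ and $e'=e^{i'}$. Take $I=I'$ and any pricing vector $q$. Choose $x\in L$ with distinct entries, so close to $e+e'$ that it has the sign of $e+e'$ on the support of that vector. In the order given by $x$, the negative entries of $e$ precede the positive ones. So the vector $\sigma$ of partial sums of $(q_je_j)_j$ is nonpositive. The same holds for the vector $\sigma'$ associated with $e'$, and $\sigma,\sigma'$ are linearly independent.

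The sets $\{\gamma\geq0:\sigma-\gamma\sigma'\leq0\}$ and $\{\gamma\geq0:\sigma-\gamma\sigma'\geq0\}$ are thus closed and disjoint. The first contains $0$ and is bounded, so by connectedness they do not cover $[0,\infty)$. Hence 3 holds for $k:=e-\gamma e'$ with some $\gamma>0$.

Here $I_0=\{i,i'\}$. Let $j(i)$ be a state where $e'<0$ and let $j(i')$ be a state where $e<0$. Both precede $i$ and $i'$. The vector $k$ is positive at $i$ and $j(i)$, and negative at $i'$ and $j(i')$. If $z\in L$ vanishes on $I\setminus I_0$, it is a combination of $e$ and $e'$, so $z/k$ is constant on each of their supports. This gives 2.

\smallskip\noindent\textbf{The supports of the vectors $e^l$, $l\in I'$, intersect pairwise}\smallskip

We first find an elementary $k$ and some $y\in L$ that is not an affine function of $k$ on $\supp k$. This forces $\supp k$ to have at least three elements.

The supports of the $e^l$ cover all states, and at least two states lie outside $I'$. If each support had just one state outside $I'$, it would be the same state for all of them, which is impossible. So some $e=e^i$ has at least three states in its support. If $k=e$ does not work, then every element of $L$ is an affine function of $e$ on $\supp e$. As $L$ separates the states, $e$ is then injective on its support.

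Take $e'=e^{i'}$ with $i'\neq i$. Since $e_i=1$, $e'_i=0$ and the supports intersect, $e'=\alpha(1-e)$ on $\supp e$ with $\alpha\neq0$. The vector $y:=e+e'/\alpha$ equals $1$ on $\supp e$, so it is negative at some state of $\supp e'$. But $\supp e'$ also contains two states of $\supp e$. At these, $y=1$ and $e'$ takes different values. Thus $y$ is not an affine function of $e'$ on $\supp e'$, and $k=e'$ works.

After a small perturbation within $L$, we may assume that $y$ has distinct entries. For each nonempty proper subset $\Gamma$ of $\supp k$ we have $k1_\Gamma\notin L$. The strictly positive vectors form a nonempty open subset of $L^\perp$. So we can choose a pricing vector $q$ with
\begin{equation}\label{generic}
\sum_{j\in\Gamma}q_jk_j\neq0\qquad\text{for all such }\Gamma.
\end{equation}

Consider $x^s:=y+sk$, $s\in\R$. Its entries are distinct except for finitely many $s$, and their order is constant between these exceptional values. In that order, the partial sums of $(q_jk_j)_j$ are all nonnegative for very negative $s$ and all nonpositive for large $s$. Suppose that they never take both signs. Then some exceptional value $s_0$ separates an interval where they are nonnegative from one where they are nonpositive. The sublevel sets of $x^{s_0}$ are initial segments for both orders. Hence $q_jk_j$ sums to zero over every level set of $x^{s_0}$. By \eqref{generic}, $x^{s_0}$ is constant on $\supp k$, contrary to the choice of $y$. So 3 holds with $x=x^s$ for some non-exceptional $s$. Claims 1 and 2 follow from the first paragraph of the proof.
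\end{proof}

The next lemma turns an approximate martingale density into an exact one.

\begin{lemma}\label{correct}
Let $\mathcal{A}\subset\F$ be a sigma-algebra and $Y$ a $Q$-integrable random vector with $\E_Q[Y|\mathcal{A}]=0$. Let $D_N\geq0$ satisfy $\E_Q[D_N|\mathcal{A}]=1$, $\E_Q[D_N|Y|\,|\mathcal{A}]<\infty$ and $\E_Q[D_NY|\mathcal{A}]\to0$ a.s. Then there are $\mathcal{A}$-measurable $\kappa_N\to0$ and $\mathcal{A}\vee\sigma(Y)$-measurable $f_N\in(0,\kappa_N]$ such that
$$
\tilde D_N:=\frac{D_N+f_N}{1+\E_Q[f_N|\mathcal{A}]}\quad\text{satisfies}\quad\E_Q[\tilde D_N|\mathcal{A}]=1,\quad\E_Q[\tilde D_NY|\mathcal{A}]=0.
$$
\end{lemma}

\begin{proof}
Let $\Theta:=\E_Q[YY^\top/(1+|Y|)\,|\,\mathcal{A}]$. Almost surely $Y$ lies in the range of $\Theta$, hence so does $\E_Q[D_NY|\mathcal{A}]$. The pseudo-inverse of $\Theta$ gives $\mathcal{A}$-measurable $\zeta_N\to0$ with $\Theta\zeta_N=\E_Q[D_NY|\mathcal{A}]$. Put
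$$
f_N:=|\zeta_N|+\frac1N-\frac{\zeta_N\cdot Y}{1+|Y|},\qquad\kappa_N:=2|\zeta_N|+\frac1N.
$$
Then $\E_Q[f_NY|\mathcal{A}]=-\Theta\zeta_N$, as required.
\end{proof}

Wherever prices can move, some trade is nearly a two-valued bet under a suitable martingale measure.

\begin{lemma}\label{bet}
Let Assumption \ref{disc} hold, let $Q$ be an equivalent martingale measure, and let $1\leq t\leq T$. Put $\mathcal{A}:=\F_{t-1}$ and $\Lambda:=\{Q[\Delta S_t\neq0\,|\,\mathcal{A}]>0\}$. There are $\mathcal{A}$-measurable $\phi\in\R^d$ and $\pi\in(0,1)$, events $B_N\in\F_t$ and $\F_t$-measurable $D_N>0$ such that $\E_Q[D_N|\mathcal{A}]=1$, $\E_Q[D_N|\Delta S_t|\,|\mathcal{A}]<\infty$, $\E_Q[D_N\Delta S_t|\mathcal{A}]=0$ and
$$
\E_Q\bigl[D_N\,|\phi\cdot\Delta S_t-(1_{B_N}-\pi)|\;\big|\,\mathcal{A}\bigr]\leq1/N\quad\text{on }\Lambda.
$$
\end{lemma}

\begin{proof}
Outside $\Lambda$ take $D_N=1$. The mean of a law concentrated on a Borel subset of $\R^d$ lies in the convex hull of that subset. So on $\Lambda$ the origin is a convex combination $\sum_{j=0}^o\pi_jz_j$ of nonzero points in the support of the conditional law of $\Delta S_t$. If $o$ is minimal, then $o\geq1$, all $\pi_j>0$ and the $z_j$ are affinely independent. An affine function equal to $1$ at $z_0$ and to $0$ at the other $z_j$ has the form $z\mapsto\pi_0+\phi\cdot z$. By the measurable selection theorem, all these objects can be chosen $\mathcal{A}$-measurable. Put $\pi:=\pi_0$.

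Let $\rho$ be half the smallest distance between the $z_j$, and let $B_{j,M}:=\{|\Delta S_t-z_j|<\rho/M\}$. Apply Lemma \ref{correct} on $\Lambda$ to $Y=\Delta S_t$ and the densities $\sum_j\pi_j1_{B_{j,M}}/Q[B_{j,M}|\mathcal{A}]$, $M\geq1$. It yields $\tilde D_M$ with
$$
\E_Q\bigl[\tilde D_M|\phi\cdot\Delta S_t-(1_{B_{0,M}}-\pi)|\,\big|\,\mathcal{A}\bigr]\leq\frac{|\phi|\rho}M+\kappa_M\bigl(1+|\phi|\,\E_Q[|\Delta S_t|\,|\mathcal{A}]\bigr)\to0.
$$
Let $M$ be the first index for which this bound is at most $1/N$. It is $\mathcal{A}$-measurable, so we may take $D_N:=\tilde D_M$ and $B_N:=B_{0,M}$.
\end{proof}

We close with the known results used above.

\begin{theorem}\label{known}
Under Assumption \ref{disc} the following hold.
\begin{enumerate}
\item $K$ is closed in probability \cite[Chapter 6]{ds}.
\item For every $P\sim\mathbb{P}$ there is $Q\sim P$, with bounded $dQ/dP$, under which $S-S_0$ is a martingale \cite{dmw}.
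\item Suppose that $\E_Q[|\Delta S_t|\,|\F_{t-1}]<\infty$ and $\E_Q[\Delta S_t|\F_{t-1}]=0$ for all $t$. If $X=\sum_t\phi_t\cdot\Delta S_t\in K$ satisfies $\E_QX^-<\infty$, then its partial sums form a $Q$-martingale \cite{js}.
\end{enumerate}
Under Assumption \ref{brown}, $K$ is convex, closed in probability and bounded in probability \cite[Proposition 3.1]{ks}. If $d=m$, the equivalent local martingale measure $Q$ is unique and $K=\{X\geq-a:\E_QX\leq0\}$ \cite[Chapter 1]{karatzas}.
\end{theorem}

\begin{theorem}[Schauder--Tychonoff, {\cite[Theorem 5.28]{rudin}}]\label{schauder}
A continuous map of a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.
\end{theorem}

\end{document}
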